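# A STRONG LAW OF LARGE NUMBERS FOR THE OPTIMAL VALUES OF CONSTRAINED MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constrained Markov control processes (CCPs) with countable state space, finite action sets and arbitrary nonnegative costs. The transition law is estimated from independent observations, with sample sizes fixed in advance. The counts at a state-action pair observed $n$ times are divided by $n+\lambda$, and the missing mass stops the process. For a discount factor $\alpha\in(0,1]$, we prove that the optimal values converge almost surely, in every model satisfying the Slater condition, if and only if $\lambda\ge\alpha^2$. No boundedness, domination or Lyapunov condition is needed. If the missing mass is sent to a fixed state, then $\lambda=1$ also gives convergence of optimal average costs, provided that the costs are inf-compact and one irreducible, positive recurrent policy is strictly feasible with finite costs. The proofs rest on a reverse supermartingale inequality for Green functions of empirical Markov chains.

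**Running title.** A strong law for constrained MCPs.

**Key words and phrases.** Constrained Markov control processes, empirical transition law, unbounded costs, reverse supermartingales.

**AMS subject classification.** 90C40, 60F15, 60J10, 62M05.

## 1 Introduction

This paper concerns a constrained Markov control process (CCP) whose transition law is replaced by an estimate. A sample mean converges as soon as the true mean is finite, and we ask whether optimal values behave in the same way. The state space is countable, the action sets are finite, and the costs are nonnegative but otherwise arbitrary. For the usual relative frequencies the answer is negative, whatever the discount factor. It becomes affirmative, under the Slater condition, once *one fictitious observation* that stops the process is added at each state-action pair. More exactly, for a discount factor $\alpha\in(0,1]$, a fictitious observation of weight $\lambda$ works for all models if and only if $\lambda\ge\alpha^2$. The correction also gives a strong law for average costs, when the costs are inf-compact and there is one suitable stable policy.

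Estimation is a classical reason for studying the sensitivity of control problems [2, 12]. Altman and Shwartz [2] treated finite CCPs. Alvarez-Mena and Hernández-Lerma [3] proved convergence of discounted values and policies on countable state spaces. For unbounded costs, they require all the transition laws to be dominated by one finite measure that integrates a bound on the costs. This excludes even simple queues. Other approximation results use boundedness, Lyapunov functions, or conditions on the approximating problems themselves [1, 15, 16]. The statistical results known to us assume finite models [14, 18], work with continuous value functions and a common noise sample [7], or impose weighted-norm or drift conditions [10, 20]. In the discounted and total cost cases we need only one strictly feasible policy with finite costs, and without constraints we need no integrability hypothesis at all. Our results do not contain those of [3], which allow compact action sets, signed costs and general approximating sequences.

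Our main tool concerns uncontrolled chains. After the correction, the Green function of the empirical chain is a reverse supermartingale, and its mean never exceeds the true Green function (see Remark 2.5 for related ideas).

Section 2 proves this fact. Section 3 states the results on CCPs. Section 4 collects some deterministic lemmas, and section 5 contains the remaining proofs. In section 6 we discuss the hypotheses and give two more counterexamples.

## 2 General Markov chains

We use the conventions $0\cdot\infty=0$, $0/0=0$ and $a/0=\infty$ for $a>0$. Limits are taken in $[0,\infty]$.

Let $S$ and $X$ be countable sets, $Q(y|s)$ a stochastic matrix from $S$ to $X$, and $L$ a substochastic matrix from $X$ to $S$. We regard $Q$ as unknown and $L$ as known. The basic example is $S=X$, $L=\alpha I$. Fix a probability measure (p.m.) $\gamma$ on $S$ and a function $c:S\to[0,\infty)$. For a substochastic matrix $W$ on $S$, put

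$$Z(W):=\sum_{t=0}^\infty\gamma W^tc. \tag{2.1}$$

**Assumption 2.1** (a) The observations $Y_{s,l}$ ($s\in S$, $l\ge1$) are independent, and $Y_{s,l}$ has law $Q(\cdot|s)$.

(b) The sample sizes $n_j:S\to\{0,1,\dots\}$ are deterministic, and $n_j(s)\uparrow\infty$ as $j\to\infty$ for each $s$.

No uniformity in $s$ is required. In particular, each $n_j$ may vanish outside a finite set. For $\lambda\ge0$ and any $n:S\to\{0,1,\dots\}$, define

$$Q_n^\lambda(y|s):=\frac{\#\{l\le n(s):Y_{s,l}=y\}}{n(s)+\lambda},\qquad Z_n^\lambda:=Z(Q_n^\lambda L),\qquad Z_\infty:=Z(QL). \tag{2.2}$$

By the ordinary strong law,

$$Q^\lambda_{n_j}(y|s)\to Q(y|s)\quad\text{for all }s,y,\text{ almost surely (a.s.).} \tag{2.3}$$

Let $\mathcal G_n$ be the $\sigma$-algebra of events that are unchanged when, for any one $s$, the observations $Y_{s,1},\dots,Y_{s,n(s)}$ are permuted. Then $Z^\lambda_n$ is $\mathcal G_n$-measurable, and $\mathcal G_n\subset\mathcal G_{n'}$ if $n'\le n$.

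**Lemma 2.2** Let $\lambda>0$, $b\in[0,\infty)$ and $(g_l,m_l)\in[0,\infty]\times[0,1]$ for $l\ge1$. Put

$$R_n:=\frac{(n+\lambda)b+g_1+\dots+g_n}{\lambda+m_1+\dots+m_n}.$$

Suppose that either

(i) $\lambda=1$, or

(ii) $b=0$, and $\lambda+m_l\ge1$ whenever $g_l>0$.

Then the following hold.

(a) For $n\ge1$, let $R_{n,l}$ be the ratio $R_{n-1}$ formed from the first $n$ pairs with the $l$-th deleted. Then $n^{-1}\sum_{l=1}^nR_{n,l}\le R_n$.

(b) If the pairs are i.i.d., then $ER_n\le(b+Eg_1)/Em_1$ for every $n\ge0$.

**Proof.** In both cases $\lambda+m_l\ge1$ whenever $g_l>0$.

(a) Put $M:=m_1+\dots+m_n$ and $D:=\lambda+M$. If $g_i>0$, then $D-m_l\ge M-m_i$ for all $l$. Hence the coefficient of $g_i$ in $n^{-1}\sum_lR_{n,l}$ is

$$\frac1n\sum_{l\ne i}\frac1{D-m_l}=\frac1{nD}\Big(n-1+\sum_{l\ne i}\frac{m_l}{D-m_l}\Big)\le\frac1D.$$

If $b>0$, then $\lambda=1$ and $D-m_l\ge M$. Hence the coefficient of $b$ is

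$$\sum_l\frac1{D-m_l}=\frac1D\Big(n+\sum_l\frac{m_l}{D-m_l}\Big)\le\frac{n+1}D.$$

The two upper bounds are the corresponding coefficients in $R_n$.

(b) Write $M_n:=m_1+\dots+m_n$. By independence and symmetry,

$$Em_1\cdot E\frac1{1+M_n}=E\frac{m_{n+1}}{1+M_n}\le E\frac{m_{n+1}}{M_{n+1}}\le\frac1{n+1}. \tag{2.4}$$

Thus the term containing $b$ has mean at most $b/Em_1$. For $n\ge1$, the other term has mean

$$nE\frac{g_n}{\lambda+m_n+M_{n-1}}\le Eg_1\cdot E\frac n{1+M_{n-1}}\le\frac{Eg_1}{Em_1},$$

again by (2.4). ∎

**Theorem 2.3** Suppose that Assumption 2.1 holds.

(a) For all $n'\le n$,

$$E[Z^1_{n'}\mid\mathcal G_n]\le Z^1_n\quad\text{and}\quad EZ^1_n\le Z_\infty. \tag{2.5}$$

Moreover, $Z^1_{n_j}\to Z_\infty$ a.s.

(b) If $S=X$, $L=\alpha I$ with $\alpha\in(0,1]$, and $\lambda\ge\alpha^2$, then $Z^\lambda_{n_j}\to Z_\infty$ a.s.

**Proof.** *Step 1: dependence on one row.* Fix $s\in S$ and a substochastic matrix $W$. Consider the Markov chain with matrix $W$, which is stopped with the missing mass. For the chain started at $u$, let $r(u)$ be the probability that it ever occupies $s$. Let $g(u)$ be the expected cost collected strictly before the first visit to $s$, counting the whole cost if there is no visit. Then $r(s)=1$ and $g(s)=0$, and neither function depends on row $s$ of $W$. Splitting the path at its successive visits to $s$ gives

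$$Z(W)=\gamma g+(\gamma r)\,\frac{c(s)+W(s,\cdot)g}{1-W(s,\cdot)r}. \tag{2.6}$$

Put

$$b:=c(s),\qquad g_l:=(Lg)(Y_{s,l}),\qquad m_l:=1-(Lr)(Y_{s,l}). \tag{2.7}$$

If row $s$ of $W$ is that of $Q_n^\lambda L$, then the fraction in (2.6) is the ratio $R_{n(s)}$ of Lemma 2.2. If it is that of $QL$, then the fraction is $(b+Eg_1)/Em_1$, where the means are taken with the other rows held fixed.

*Step 2: proof of (2.5).* Take $\lambda=1$ and omit it from the notation. For a finite set $F\subset S$, let $Z_n^F$ and $Z_\infty^F$ be obtained by replacing all rows outside $F$ by zero.

Let $s\in F$ with $n(s)\ge1$. Denote by $Z^F_{n,s,l}$ the value computed after deleting the observation $Y_{s,l}$, so that the sample size at $s$ is $n(s)-1$. Step 1 and Lemma 2.2(a) give, for every realization,

$$\frac1{n(s)}\sum_{l=1}^{n(s)}Z^F_{n,s,l}\le Z_n^F. \tag{2.8}$$

By exchangeability, all the summands have the same conditional expectation given $\mathcal G_n$. The last summand is $Z^F_{n-1_s}$, where $1_s$ is the indicator of $s$. Therefore $E[Z^F_{n-1_s}\mid\mathcal G_n]\le Z_n^F$. Now $Z_{n'}^F$ depends on $n'$ only through its restriction to $F$. Finitely many deletions and the tower property thus give $E[Z^F_{n'}\mid\mathcal G_n]\le Z_n^F$.

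Next, replace the empirical rows in $F$ by the true ones, one at a time, conditioning each time on the other rows. Step 1 and Lemma 2.2(b) yield $EZ_n^F\le Z_\infty^F$.

A finite path uses only finitely many rows. Hence $Z_n^F\uparrow Z_n$ as $F\uparrow S$, and (2.5) follows by monotone convergence.

*Step 3: the limit.* The quantity (2.1) is a sum, over finite paths, of nonnegative products of entries of $W$. By (2.3) and Fatou's lemma, for any $\lambda\ge0$,

$$\liminf_jZ^\lambda_{n_j}\ge Z_\infty\quad\text{a.s.} \tag{2.9}$$

This settles the case $Z_\infty=\infty$. Otherwise, (2.5) says that $\{Z^1_{n_j}\}$ is a nonnegative reverse supermartingale with bounded means. It therefore converges a.s. [8, Ch. VII]. The limit is at least $Z_\infty$ by (2.9), and its mean is at most $Z_\infty$ by Fatou's lemma. Hence it equals $Z_\infty$, which proves (a).

*Step 4: proof of (b).* Since $Z_n^\lambda$ decreases in $\lambda$, by (2.9) we may take $\lambda=\alpha^2$ and $Z_\infty<\infty$. By (a) we may also take $\alpha<1$.

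Let $G_n(y)$ be the value of $Z_n^\lambda$ for the cost $1_y$. Let $h_n(y)$ be the same value with row $y$ replaced by zero, that is, the probability of hitting $y$. Define $G_\infty$ and $h_\infty$ in the same way from $QL$. All row sums are at most $\alpha$, so

$$h_n\le G_n\le h_n/(1-\alpha). \tag{2.10}$$

Apply Step 1 to $h_n(y)$, at a state $s\ne y$. Here $b=0$. If $g_l>0$, then $Y_{s,l}\ne s$, because $g(s)=0$. In that case at least one further step is needed to reach $s$, so $r(Y_{s,l})\le\alpha$ and $m_l\ge1-\alpha^2$. Thus condition (ii) of Lemma 2.2 holds. This remains true when some rows are replaced by zero or by true rows. Step 2 now shows that $h_n(y)$ satisfies both inequalities in (2.5), with $h_\infty(y)$ in place of $Z_\infty$.

For a finite set $B\subset X$, we may sum these inequalities and repeat Step 3 to get

$$\sum_{y\notin B}c(y)h_{n_j}(y)\to\sum_{y\notin B}c(y)h_\infty(y)\quad\text{a.s.}$$

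Furthermore, $\sum_yG_{n_j}(y)\le(1-\alpha)^{-1}=\sum_yG_\infty(y)$, while $\liminf_j G_{n_j}\ge G_\infty$ pointwise by (2.9). This forces $G_{n_j}\to G_\infty$ pointwise. Hence, by (2.10),

$$\limsup_jZ^\lambda_{n_j}\le\sum_{y\in B}c(y)G_\infty(y)+\frac1{1-\alpha}\sum_{y\notin B}c(y)G_\infty(y)\quad\text{a.s.}$$

As $B\uparrow X$, the right side tends to $Z_\infty$. ∎

For long-run averages we send the fictitious observation to a fixed state $z\in X$. This gives the stochastic matrices

$$P_j(y|s):=Q^1_{n_j}(y|s)+\frac{1_z(y)}{n_j(s)+1}. \tag{2.11}$$

**Corollary 2.4** Suppose that Assumption 2.1 holds with $S=X$, and that $Q$ is irreducible and positive recurrent, with invariant p.m. $\nu$. Then a.s. $z$ is positive recurrent for every $P_j$. If $\nu_j$ is the invariant p.m. of the class of $z$, then for each $\nu$-integrable $c\ge0$,

$$\sum_xc(x)\,|\nu_j(x)-\nu(x)|\to0\quad\text{a.s.}$$

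**Proof.** Take $\gamma=\delta_z$, and let $L$ be the identity matrix with row $z$ replaced by zero. Then $Z^1_{n_j}$ is the expected cost of one cycle from $z$ under $P_j$. For the cost $1$, (2.5) shows that the mean return time is a.s. finite. Applying Theorem 2.3(a) to the costs $1$, $1_x$ and $c$ gives $\nu_j(x)\to\nu(x)$ and $\nu_jc\to\nu c$. Scheffé's lemma completes the proof. ∎

**Remark 2.5** For Bernoulli variables, (2.4) is classical [6]. Ratios with an added $1$ in the denominator appear as reverse supermartingales in multiple testing [4]. The deletion argument behind (2.8) is used in [13] to prove that the bias of a sample average approximation is monotone.

If the chain has no cycles, then $Z$ is affine in each row and no correction is needed. The bias caused by cycles is studied, for finite chains, in [11, 14]. The new point here is that, by (2.6), the cycles through each state produce a ratio whose upward bias is removed by the correction. This can be done at infinitely many states without accumulating any error. Corollary 2.4 is a statistical counterpart of the convergence of truncations augmented at a fixed state [9, 19].

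## 3 Convergence of values for empirical CCPs

We now introduce the control problems. We state the results for discounted and total costs first, then those for average costs, and end with a queueing example.

**Constrained Markov control models.** The model is

$$(X,\{A(x)\mid x\in X\},Q,\gamma,c^0,\dots,c^q,k^1,\dots,k^q),\qquad q\ge0.$$

Here $X$ is countable, $A(x)$ is the set of actions at $x$, and $\mathbb K:=\{(x,a)\mid x\in X,\ a\in A(x)\}$. The transition law $Q$ is a stochastic matrix from $\mathbb K$ to $X$, and $\gamma$ is a known initial distribution on $X$. The $c^i$ are known cost functions on $\mathbb K$, and the $k^i$ are real numbers.

**Assumption 3.1** (a) Each $A(x)$ is finite and nonempty, and $c^i:\mathbb K\to[0,\infty)$ for $i=0,\dots,q$.

(b) Assumption 2.1 holds with $S=\mathbb K$.

Let $\Pi$ be the set of all randomized, history-dependent policies. We give it the topology of pointwise convergence of the probabilities $\pi_t(a|h_t)$, where $h_t=(x_0,a_0,\dots,x_t)$. It is a countable product of simplices, hence compact and metrizable. A stationary policy is denoted by $\varphi$, and a deterministic stationary policy by $f$.

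**Discounted and total costs.** Fix $\alpha\in(0,1]$. For a substochastic transition law $P$, put

$$V^i(\pi,P):=\sum_{t=0}^\infty\alpha^t\sum_{h_t,a_t}\gamma(x_0)\prod_{u=0}^t\pi_u(a_u|h_u)\prod_{u=0}^{t-1}P(x_{u+1}|x_u,a_u)\;c^i(x_t,a_t). \tag{3.1}$$

This is the expected discounted cost when the missing mass goes to a cost-free absorbing state. We omit the factor $1-\alpha$ in order to include the total cost, $\alpha=1$. Consider the problem

$$\mathrm{CCP}(P):\quad\text{Minimize }V^0(\pi,P)\quad\text{subject to: }V^i(\pi,P)\le k^i\ \ (i=1,\dots,q),\ \ \pi\in\Pi.$$

Its value $v(P)$ is $\infty$ if no policy is feasible. Given $\lambda\ge0$, write $Q_j:=Q^\lambda_{n_j}$.

**Assumption 3.2** (Slater condition) Either $q=0$, or there is a policy $\pi$ with $V^0(\pi,Q)<\infty$ and $V^i(\pi,Q)<k^i$ for $i=1,\dots,q$.

**Theorem 3.3** Let $\alpha\in(0,1]$.

(a) Suppose that $\lambda\ge\alpha^2$ and that Assumptions 3.1 and 3.2 hold. Then, almost surely, $\mathrm{CCP}(Q_j)$ has an optimal policy for all large $j$, and

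$$v(Q_j)\to v(Q). \tag{3.2}$$

Moreover, almost surely, every sequence of such optimal policies has accumulation points, and all of them are optimal for $\mathrm{CCP}(Q)$.

(b) Suppose that $q=0$, $\lambda=1$ and Assumption 3.1 holds. Then $\{v(Q_j)\}$ is a reverse supermartingale, and

$$Ev(Q_j)\le Ev(Q_{j+1})\le v(Q),\qquad \Pr\Big(\sup_jv(Q_j)>v(Q)/\delta\Big)\le\delta\quad(0<\delta<1).$$

If $v(Q)<\infty$, then (3.2) also holds in $L^1$.

(c) Suppose that $0\le\lambda<\alpha^2$. There is a model satisfying Assumption 3.1, with $q=0$, one action per state and $n_j\equiv j$, such that $v(Q)=1$ but $v(Q_j)=\infty$ a.s. for all large $j$.

Thus $\lambda=1$ is the smallest weight that works for every discount factor. The relative frequencies, $\lambda=0$, can fail for each $\alpha$. The next result shows, however, that in a given model they fail only for exceptional discount factors. We write $v_\alpha$ to display the dependence on $\alpha$.

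**Corollary 3.4** Suppose that Assumption 3.1 holds, that $\inf_sn_j(s)\to\infty$, and that Assumption 3.2 holds for a discount factor $\beta_0\in(0,1]$. Then a.s., for all $\alpha\in(0,\beta_0)$,

$$v_\alpha(Q)\le\liminf_jv_\alpha(Q^0_{n_j})\le\limsup_jv_\alpha(Q^0_{n_j})\le\lim_{\beta\downarrow\alpha}v_\beta(Q).$$

In particular, $v_\alpha(Q^0_{n_j})\to v_\alpha(Q)$ for all $\alpha\in(0,\beta_0)$ outside a nonrandom countable set.

**Average costs.** Fix an initial state $z$. For a stochastic transition law $P$, let

$$J^i(\pi,P):=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E_z^{\pi,P}c^i(x_t,a_t).$$

Let $w(P)$ be the infimum of $J^0(\pi,P)$ over all $\pi\in\Pi$ with $J^i(\pi,P)\le k^i$ for $i=1,\dots,q$. The following conditions are of the kind used in the existence theory for such problems [5].

**Assumption 3.5** (a) (Inf-compactness) The set $\{s\in\mathbb K\mid c^0(s)+\dots+c^q(s)\le r\}$ is finite for every $r<\infty$.

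(b) There is a stationary policy $\varphi_0$ under which the chain is irreducible and positive recurrent, with $J^0(\varphi_0,Q)<\infty$ and $J^i(\varphi_0,Q)<k^i$ for $i=1,\dots,q$.

**Theorem 3.6** Suppose that Assumptions 3.1 and 3.5 hold, and let $P_j$ be given by (2.11). Then $w(P_j)\to w(Q)$ a.s.

No rate of ergodicity is assumed, and the other policies may be transient. Without the correction the theorem is false (see Example 6.2).

**Example 3.7** Consider a single-server queue with i.i.d. batch arrivals $\xi_t$, as in [3]. The controller selects a service probability $a$ from a finite set with largest element $\bar a>0$. Let $c^0(x,a)\ge0$ be a service cost depending only on $a$, and let $c^1(x,a)=x$ be the queue length. The queue is initially empty. The cost $c^1$ is unbounded, and no finite measure dominates all the laws $Q(\cdot|x,a)$, so the results of [3] do not apply.

For $\alpha<1$, Theorem 3.3(a) applies as soon as $E\xi_0<\infty$ and $k^1$ exceeds the discounted queue length under $\bar a$. Suppose next that $E\xi_0<\bar a$, $E\xi_0^2<\infty$ and $\Pr(\xi_0\ge2)>0$. Under $\bar a$ the queue is then irreducible and has a finite stationary mean. Theorem 3.6 applies whenever $k^1$ exceeds that mean. In both cases the estimator uses no knowledge of the queueing structure.

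## 4 Technical preliminaries

The lemmas in this section are deterministic, and their arguments are standard. Assumption 3.1(a) is in force. Convergence of transition laws means pointwise convergence. The first lemma is the lower half of the approximation scheme in [3, section 2].

**Lemma 4.1** Let $P^{(j)}\to P$ be substochastic transition laws.

(a) If $\pi^{(j)}\to\pi$, then $V^i(\pi,P)\le\liminf_jV^i(\pi^{(j)},P^{(j)})$ for each $i$.

(b) If $\mathrm{CCP}(P)$ has a feasible policy, then it has an optimal one.

(c) $v(P)\le\liminf_jv(P^{(j)})$.

**Proof.** Part (a) is Fatou's lemma applied to (3.1). It shows that the feasible set of $\mathrm{CCP}(P)$ is closed and that $V^0(\cdot,P)$ is lower semicontinuous. Since $\Pi$ is compact, (b) follows.

For (c) we may assume that the lower limit is finite. Take a subsequence that attains it and along which optimal policies converge. By (a), their limit is feasible for $\mathrm{CCP}(P)$ and has cost at most the lower limit. ∎

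We shall use the following result of Strauch [17]. *With a countable state space, finite action sets, nonnegative costs and $\alpha\in(0,1]$, an unconstrained problem has a deterministic stationary policy that is optimal in $\Pi$ for every initial state.*

Write $V=(V^0,\dots,V^q)$. Let $\mathcal D$ be the set of vectors in $\mathbb R^{q+1}$ that are componentwise at least some convex combination of finite vectors $V(f,Q)$.

**Lemma 4.2** (a) Every finite vector $V(\pi,Q)$, $\pi\in\Pi$, lies in the closure of $\mathcal D$.

(b) Given $f_1,\dots,f_m$ and a probability vector $(p_1,\dots,p_m)$, there is $\pi\in\Pi$ such that $V(\pi,P)=\sum_lp_lV(f_l,P)$ for every $P$.

**Proof.** (a) Let $\eta\in\mathbb R^{q+1}$ have strictly positive entries. Strauch's theorem, applied to the cost $\sum_i\eta_ic^i$, gives $f$ with $\eta\cdot V(f,Q)\le\eta\cdot V(\pi,Q)<\infty$. Thus $\mathcal D$ is nonempty, and

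$$\inf_{d\in\mathcal D}\eta\cdot d\le\eta\cdot V(\pi,Q). \tag{4.1}$$

Suppose that $V(\pi,Q)$ is outside the closure of the convex set $\mathcal D$. Then $\eta'\cdot V(\pi,Q)<\inf_{\mathcal D}\eta'\cdot d$ for some $\eta'$. We have $\eta'\ge0$ because $\mathcal D$ is closed upward. As $\mathcal D$ lies in the nonnegative orthant, the strict inequality persists for $\eta=\eta'+(\epsilon,\dots,\epsilon)$ with small $\epsilon>0$. This contradicts (4.1).

(b) Condition the weights $p_l$ on the set of those $l$ for which $f_l$ agrees with all past actions in $h_t$. Let $\pi_t(\cdot|h_t)$ be the resulting law of $f_l(x_t)$, chosen arbitrarily if that set has weight zero. Then

$$\prod_{u\le t}\pi_u(a_u|h_u)=\sum_lp_l\prod_{u\le t}1\{f_l(x_u)=a_u\},$$

and (3.1) gives the claim. ∎

For a p.m. $\mu$ on $\mathbb K$, let $\hat\mu$ be its marginal on $X$, and write $\langle\mu,c\rangle:=\sum_s\mu(s)c(s)$. We call $\mu$ *$P$-invariant* if $\hat\mu=\mu P$.

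**Lemma 4.3** Suppose that Assumption 3.5(a) holds, and let $P$ be stochastic.

(a) Let $P^{(j)}\to P$, and let $\mu_j$ be p.m.'s such that $\sup_{i,j}\langle\mu_j,c^i\rangle<\infty$ and $\hat\mu_j-\mu_jP^{(j)}\to0$ pointwise. Then, along a subsequence, $\mu_j$ converges to a $P$-invariant p.m. $\mu$ with $\langle\mu,c^i\rangle\le\liminf_j\langle\mu_j,c^i\rangle$ for all $i$.

(b) If all $J^i(\pi,P)$ are finite, then there is a $P$-invariant p.m. $\mu$ with $\langle\mu,c^i\rangle\le J^i(\pi,P)$ for all $i$.

**Proof.** (a) By inf-compactness $\{\mu_j\}$ is tight, so a subsequence converges pointwise to a p.m. $\mu$. Fatou's lemma gives the cost inequalities, and also $\mu P\le\hat\mu$. Both sides of the latter inequality are p.m.'s, so they are equal.

(b) Let $\mu_T$ be the average of the laws of $(x_t,a_t)$ over $0\le t<T$. Then $|\hat\mu_T-\mu_TP|\le1/T$ pointwise, and (a) applies with $P^{(j)}=P$. ∎

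## 5 Proof of the main results

**Proof of Theorem 3.3.** (a) By (2.3) and Lemma 4.1(c), $\liminf_j v(Q_j)\ge v(Q)$ a.s. If $v(Q)=\infty$, then $q=0$ by Assumption 3.2. In that case every policy is optimal for $\mathrm{CCP}(Q)$, and there is nothing more to prove.

Suppose that $v(Q)<\infty$, and fix $\epsilon>0$. By Lemma 4.2(a), the closure of $\mathcal D$ contains the cost vector of an optimal policy and, if $q\ge1$, that of the policy in Assumption 3.2. It thus contains the segment between them. A suitable point of this segment has zeroth coordinate less than $v(Q)+\epsilon$ and satisfies all the constraints strictly. Hence there are $f_1,\dots,f_m$ and a probability vector $p$ with

$$\sum_lp_lV^0(f_l,Q)<v(Q)+\epsilon,\qquad\sum_lp_lV^i(f_l,Q)<k^i\quad(i=1,\dots,q). \tag{5.1}$$

For each $l$ and $i$, apply Theorem 2.3(b) to the chain controlled by $f_l$, using the observations at the pairs $(x,f_l(x))$. This gives $V^i(f_l,Q_j)\to V^i(f_l,Q)$ a.s. Therefore (5.1) holds with $Q_j$ on the left sides for all large $j$.

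By Lemma 4.2(b), $\mathrm{CCP}(Q_j)$ then has a feasible policy of cost less than $v(Q)+\epsilon$. By Lemma 4.1(b) it has an optimal policy. Letting $\epsilon\downarrow0$ along a sequence proves (3.2).

Finally, optimal policies have accumulation points because $\Pi$ is compact. By Lemma 4.1(a) and (3.2), each such point is feasible for $\mathrm{CCP}(Q)$ and has cost at most $v(Q)$.

(b) For a stationary policy $\varphi$, the cost $V^0(\varphi,Q_n^1)$ is of the form $Z^1_n$ in section 2. Indeed, take $S=\mathbb K$, the initial law $\gamma(x)\varphi(a|x)$, and

$$L(y,(x,a)):=\alpha\,1\{x=y\}\,\varphi(a|x).$$

Inequality (2.8) holds for every realization and every $\varphi$. An average of infima is at most the infimum of the averages. By Strauch's theorem, (2.8) therefore holds for the optimal values of the models truncated to $F$.

Optimal values are measurable, being lower semicontinuous in the transition law by Lemma 4.1(c). By the same lemma, the truncated values increase to the untruncated value as $F\uparrow\mathbb K$. The argument of Step 2 in Theorem 2.3 now gives

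$$E[v(Q_j)\mid\mathcal G_{n_{j+1}}]\le v(Q_{j+1}).$$

If $f$ is optimal for $Q$, then (2.5) yields $Ev(Q_j)\le EV^0(f,Q_j)\le v(Q)$. For the tail bound, apply the maximal inequality to the nonnegative supermartingale $v(Q_m),v(Q_{m-1}),\dots,v(Q_1)$, and let $m\to\infty$. When $v(Q)<\infty$, convergence in $L^1$ follows from (a), the bound on the means and Scheffé's lemma.

(c) We first construct a finite chain with a large upward bias. We then combine many copies of such chains.

*Step 1.* Since $\lambda<\alpha^2$, there is $j_0$ such that

$$\alpha^2(j-1)>\lambda(j+\lambda)\quad\text{for all }j\ge j_0. \tag{5.2}$$

Fix $j\ge j_0$, an integer $d\ge2$ and $p\in(0,1)$. Consider the states $0,1,\dots,d$ and a cost-free absorbing state $\partial$. From $u<d$ the chain moves to $u+1$ with probability $p$, and otherwise to $u-1$, where $-1$ means $\partial$. From $d$ it moves to $\partial$.

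Let $e_u$ be the expected value of $\alpha^T$, where $T$ is the passage time from $u$ to $u+1$ and the value is zero if the passage never occurs. Then

$$e_0=\alpha p,\qquad e_u=\frac{\alpha p}{1-\alpha(1-p)e_{u-1}}\quad(1\le u<d).$$

Put $h:=e_0\cdots e_{d-1}$, and note that $h/(\alpha p)^d\to1$ as $p\to0$. Assign cost $1/h$ to the state $d$ and zero to the other states. The true value from $0$ is then $1$.

Take $j$ observations at each state, and let $U\in[0,1/h]$ be the empirical value from $0$. With probability $(jp(1-p)^{j-1})^d$, each state $u<d$ has exactly one observed forward step. On this event the empirical forward and backward probabilities are

$$p_*:=\frac1{j+\lambda},\qquad p_{**}:=\frac{j-1}{j+\lambda}.$$

The same recursion shows that all the empirical $e_u$ are at least $\alpha p_*$. Consequently they are at least $\alpha p_*/(1-\alpha^2p_*p_{**})$ for $u\ge1$. It follows that

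$$\liminf_{p\to0}EU\ge jp_*\,\theta^{d-1},\qquad\text{where }\theta:=\frac{jp_*}{1-\alpha^2p_*p_{**}}.$$

The inequality $\theta>1$ is equivalent to (5.2). Hence $EU$ can be made arbitrarily large by choosing first $d$ and then $p$.

*Step 2.* Choose positive weights $\omega_{j,m}$ ($j\ge j_0$, $m\ge1$) with sum $1$. For each $(j,m)$, Step 1 provides a chain with $EU\ge2/\omega_{j,m}$ at sample size $j$. Form a block of disjoint copies of this chain. By the weak law of large numbers, we may take so many copies that the average of their empirical values exceeds $1/\omega_{j,m}$ with probability at least $1/2$.

Let $X$ be the union of all the blocks, with a common state $\partial$. Let $\gamma$ spread the mass $\omega_{j,m}$ uniformly over the states $0$ of block $(j,m)$. Then $v(Q)=1$.

For fixed $j\ge j_0$, the blocks $(j,m)$, $m\ge1$, make independent contributions to $v(Q_j)$. Each contribution exceeds $1$ with probability at least $1/2$. By the Borel–Cantelli lemma, $v(Q_j)=\infty$ a.s. ∎

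**Proof of Corollary 3.4.** The first inequality follows from (2.3) and Lemma 4.1(c). Let $\alpha<\beta<\beta_0$, with $\beta$ rational. Once $\inf_sn_j(s)\ge\alpha/(\beta-\alpha)$, we have $\alpha Q^0_{n_j}\le\beta Q^1_{n_j}$ entrywise. By (3.1), every cost of every policy is ordered in the same way, and so

$$v_\alpha(Q^0_{n_j})\le v_\beta(Q^1_{n_j}).$$

The costs are nondecreasing in the discount factor, so Assumption 3.2 holds at $\beta$. By Theorem 3.3(a), the right side tends a.s. to $v_\beta(Q)$. Now let $\beta\downarrow\alpha$. The last assertion holds because the monotone function $\beta\mapsto v_\beta(Q)$ has at most countably many discontinuities. ∎

**Proof of Theorem 3.6.** We use the renewal-reward formula. If a stationary policy has finite mean return time to $z$, then $J^i$ is the expected cost of a cycle from $z$ divided by that mean. This ratio is also the integral of $c^i$ with respect to the invariant p.m. of the class of $z$.

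Let $w^*$ be the infimum of $\langle\mu,c^0\rangle$ over the $Q$-invariant p.m.'s $\mu$ with $\langle\mu,c^i\rangle\le k^i$ for $i\ge1$. The invariant p.m. $\mu_0$ of $\varphi_0$ shows that $w^*<\infty$. By Lemma 4.3(b), $w^*\le w(Q)$.

Fix $\epsilon>0$, and take such a p.m. $\mu$ with $\langle\mu,c^0\rangle<w^*+\epsilon$. For small $\theta>0$, the invariant p.m. $\mu':=(1-\theta)\mu+\theta\mu_0$ satisfies the same inequality, and it satisfies all the constraints strictly. Its marginal is everywhere positive, so we may define

$$\varphi(a|x):=\mu'(x,a)/\hat\mu'(x).$$

This policy gives positive probability to every action used by $\varphi_0$, and hence its chain is irreducible. The chain has the invariant p.m. $\hat\mu'$, so it is positive recurrent and $J^i(\varphi,Q)=\langle\mu',c^i\rangle$. As $\epsilon$ was arbitrary, $w(Q)=w^*$.

Now apply Theorem 2.3(a) with $S=\mathbb K$, the initial law $1_z(x)\varphi(a|x)$, and

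$$L(y,(x,a)):=1\{x=y\ne z\}\,\varphi(a|x).$$

The matrix $Q^1_{n_j}L$ describes the state-action chain under $P_j$ and $\varphi$, stopped on its return to $z$. Using the costs $1,c^0,\dots,c^q$, we see that the mean cycle length and the mean cycle costs converge a.s. to their true, finite values. Thus $J^i(\varphi,P_j)\to J^i(\varphi,Q)$ for all $i$, and $\varphi$ is feasible for all large $j$. Letting $\epsilon\downarrow0$ along a sequence gives

$$\limsup_jw(P_j)\le w^*\quad\text{a.s.} \tag{5.3}$$

Finally, fix a realization for which (2.3) and (5.3) hold. Then $P_j\to Q$. For large $j$, Lemma 4.3(b) gives a $P_j$-invariant p.m. $\mu_j$ that satisfies the constraints and has $\langle\mu_j,c^0\rangle\le w(P_j)+1/j$. Apply Lemma 4.3(a) along a subsequence attaining $\liminf_jw(P_j)$. The limit is $Q$-invariant and satisfies the constraints. Therefore $w^*\le\liminf_jw(P_j)$, which completes the proof. ∎

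## 6 Further remarks

We close with some comments on the scope of the results. The two examples show that neither the correction in Theorem 3.6 nor the independence in Assumption 2.1 can be dropped.

**Remark 6.1** (a) The sample sizes may be random if they are independent of the observations $Y_{s,l}$, since we can condition on them. This covers data formed by drawing i.i.d. pairs from a distribution with full support on $\mathbb K$ and observing one transition from each. We make no claim for sample sizes that depend on the observed transitions, as they do along a single trajectory.

(b) As in [3], the assertion about policies concerns accumulation points. We do not assert that a policy optimal for $Q_j$ is nearly optimal, or feasible, under $Q$ for finite $j$.

**Example 6.2** *Average costs without the correction.* Consider the uncontrolled chain with states $x$ and $x'$ ($x=0,1,\dots$), initial state $z=0$, and

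$$Q(x'|x)=p_x:=\frac2{x+3},\qquad Q(x+1|x)=1-p_x,\qquad Q(x'|x')=Q(0|x')=\frac12.$$

Let $q=0$ and $c^0(x)=c^0(x')=\log(1+x)$. A cycle from $0$ reaches $x$ with probability $2/((x+1)(x+2))$. Hence Assumption 3.5 holds, and $w(Q)<\infty$.

Take $n_j\equiv j$ and $\lambda=0$. We have $\sum_{j\ge2}\sum_xp_x^j<\infty$. Thus a.s., for all large $j$, every transition $x\to x+1$ has been observed.

For fixed $j$, consider the event that $x\to x'$ has been observed and that all $j$ observations from $x'$ equal $x'$. These events are independent for different $x$, and their probabilities are at least $2^{-j}p_x$. Infinitely many of them therefore occur.

Consequently, for large $j$ the empirical chain can reach an absorbing state from $0$, and so $0$ is transient. The chain either escapes to infinity or ends in an absorbing state $x'$. Each fixed $x'$ is nonabsorbing for all large $j$. By Fatou's lemma, $w(Q^0_{n_j})\to\infty$ a.s.

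**Example 6.3** *A common sample for all states.* Start a chain at $0$. From $x=0,1,\dots$ let it move to $x+1$ with probability $1/2$, and otherwise to a cost-free absorbing state. For $c^0(x)=(2/\alpha)^x(x+1)^{-2}$, the value is $\sum_x(x+1)^{-2}<\infty$.

Suppose that a single sequence of coin tosses is used to estimate the forward probability at all states. The estimate is $B_j/(j+\lambda)$, where $B_j$ is the number of successes in the first $j$ tosses. For any fixed $\lambda$, it exceeds $1/2$ infinitely often, almost surely, and the empirical value is then infinite. With independent samples at different states and $\lambda\ge\alpha^2$, the values converge by Theorem 3.3(a).
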